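# Computable Learners Need 2^Θ(N²) Traces for Worst-Case Web-Service Tasks over Integer Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how many traces an algorithm needs in order to learn a web-service task graph. Walsh, Littman and Borgida gave an $O(N^2)$ mistake bound for simple tasks with $N$ nodes, treating the choice of service inputs as a separate reasoning problem. We show that when integers and list lengths are unbounded, no algorithm attains a polynomial bound, however long it runs in each episode. For one-call tasks over their relations *member*, *sum*, *min*, *count* and equality, the best worst-case mistake bound of an algorithm is $2^{N^2/4\pm O(N\log N)}$. The lower bound is unconditional, covers randomized algorithms, and holds even if the teacher always shows a shortest valid input. For one-call tasks over any finite set of decidable binary relations we prove a dichotomy: algorithms achieve $O(N^2)$ mistakes if feasibility is decidable for each fixed task, and otherwise need $2^{\Omega(N)}$ against some teacher.

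Keywords: machine learning, web services, sample complexity, apprenticeship learning, computability

## 1. Introduction

A user who cannot describe a web-service task can often demonstrate it. Walsh, Littman and Borgida [13] built a learning protocol on this observation. An agent attempts a task, and after each failure a teacher supplies a *trace* of a correct execution. The task is a graph whose edges state relations such as "this input is a member of that list" or "this number is the sum of that list". Their Task Graph Learning Algorithm (TGLA) keeps every edge that no trace has refuted. Counting edges gives an $O(N^2)$ mistake bound for simple tasks with $N$ nodes and a fixed set of relations.

To act, TGLA must choose inputs that satisfy its current graph. This *input-selection* problem is shown in [13] to be NP-hard, and the proof of Lemma 1 there argues that its cost has no bearing on the number of traces. The position is plausible. Every episode can be completed, so an agent that knows the task can always find valid inputs by exhaustive search.

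In this work, we show that the position fails for an agent that does not know the task. Such an agent can never tell whether a longer search would produce an input that suits all remaining candidates. It must eventually stop and settle for less. The mistake that follows may rule out only one candidate among exponentially many.

More specifically, we study tasks with one service call, unbounded integers and flat lists of unbounded length. We use the five relations of the NP-hardness result in [13]. For these tasks, the optimal worst-case mistake bound of an algorithm is

$$2^{N^2/4\pm O(N\log N)}.$$

The upper bound comes from discarding one candidate task per mistake and ignoring the traces entirely. Thus, in the worst case, traces do not improve even the leading constant of the exponent. The edge count in [13] remains correct for an agent with an oracle for the halting problem. For algorithms, efficient task learning in the sense of Definition 14 of [13] is impossible on this domain.

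That definition asks for a bound in terms of the schema and the relations alone, and this matters. Our lower bounds use extremely large traces, and we prove that they must. They are therefore consistent with the small numbers of traces observed in the experiments of [13].

Our result differs from earlier separations in computable online learning [4,5], which use specially constructed infinite classes. Here the class is finite, it comes from an application, and validity can be checked in polynomial time. It also contrasts with the $\log_2|\mathcal R|$ mistake bound of Joshi et al. [6] for learning a finite class $\mathcal R$ from correct demonstrations. We give classes on which the optimum for deterministic algorithms is exactly $|\mathcal R|-1$.

The next section defines the learning problem. We then prove a simple lower bound, which yields the dichotomy, followed by the full lower bound and a matching algorithm. After that we treat randomly drawn episodes and tasks that are easy to execute once known. Finally, we describe three changes to the problem that restore a small mistake bound.

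## 2. Terminology and Representation

We use a special case of the simple tasks in Section 3 of [13]. The agent receives an initial graph and calls one service, which returns only an acknowledgement. The XML structure is known, and we omit its root nodes. Lower bounds for this case carry over to the more general tasks of [13]. Our upper bounds are stated for this case only.

### 2.1. Formal Problem Description

**Definition 1.** A *schema* is a set of $N$ nodes, divided into *given* nodes and *input* nodes. Each node is either a *scalar*, which holds an integer, or a *list*, which holds a non-empty finite list of integers. A *context* assigns values to the given nodes, and an *input* assigns values to the input nodes.

**Definition 2.** A *library* $\mathcal M$ is a finite set of decidable binary relations on values. An *edge* $m(u,v)$ consists of a relation $m\in\mathcal M$ and two nodes of suitable types. As in [13], no edge leads back from an input node to a given node. A *task* is a set of edges. An input is *valid* for a task on a context if all edges of the task hold. The context is *feasible* for the task if some input is valid.

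There are at most $|\mathcal M|N^2$ possible edges. Our main library is that of Remark 2 in [13]:

$$\mathcal M_0=\{\mathit{member},\ \mathit{sum},\ \mathit{min},\ \mathit{count},\ =\}.$$

The first four relations lead from a list to a scalar. For instance, $\mathit{member}(L,x)$ says that $x$ occurs in $L$, and $\mathit{count}(L,x)$ says that $L$ has length $x$. Adding *max*, *average*, *first* and *rest* gives the complete basic library of [13], which we call $\mathcal M_1$.

### 2.2. Learning a Task

**Definition 3.** A *teacher* chooses a valid input for every task and every context feasible for it. The context and this input form a *trace*. A teacher is *impartial* if its choice depends only on the context and the set of valid inputs.

For example, the teacher that shows the shortest valid input, breaking ties lexicographically, is impartial.

**Definition 4.** In the *task learning problem*, the agent knows the schema and the library, but not the task. It receives one initial trace. In each *episode* it receives a feasible context and *answers* by proposing an input or giving up. Any answer other than a valid input is a *mistake*, after which the agent receives the trace for that context.

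Definition 13 of [13] also charges for wrong predictions about relations and structure. Our main lower bound applies to that version too, as explained in Section 4.3.

**Definition 5.** An agent is an interactive Turing machine that may toss fair coins and has no limit on time or memory. It is *responsive* for a teacher if, for every task and every sequence of feasible contexts, it answers in each episode with probability one. A *learning algorithm* is an agent that is responsive for every teacher.

The agent may be designed for one particular schema. Its *state* is the finite description of the machine between episodes, including its program. We will repeatedly use the following consequence of responsiveness:

> (R) If a state is reached with positive probability when the task is $T$, then from that state the agent answers with probability one on every context feasible for $T$.

## 3. A Simple Lower Bound

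We first show that undecidable feasibility always costs exponentially many mistakes. The argument has two parts, both of which are reused later. The first says that an agent that always answers must sometimes miss a solution that exists.

Let $K$ be an undecidable set of instances, and let $e\mapsto c(e)$ be a computable map from instances to contexts. A *certificate relation* is a decidable relation between inputs $x$ and instances $e$ that holds only when $e\in K$. When it holds, we say that $x$ *certifies* $e$.

**Lemma 1.** *Let $\Sigma$ be a finite set of states, each of which answers with probability one on $c(e)$ for every $e$. For every certificate relation and every $\delta\in(0,1)$ there is an $e\in K$ such that, from each state in $\Sigma$, the answer on $c(e)$ certifies $e$ with probability at most $\delta$.*

*Proof.* Suppose not. We decide $K$ as follows. Given $e$, for $t=1,2,\ldots$ simulate $t$ steps on $c(e)$ from every state in $\Sigma$, using all $2^t$ coin sequences. Stop when every state has answered on at least a $1-\delta$ fraction of the sequences. This eventually happens, by the assumption on $\Sigma$. Accept if some observed answer certifies $e$.

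If $e\notin K$, we reject. If $e\in K$, some state certifies $e$ with probability greater than $\delta$. Its unfinished runs have probability at most $\delta$, so we observe a certificate and accept. This contradicts the undecidability of $K$. □

The second part arranges tasks in a sequence. In episode $t$, the possibility that the task is $T_t$ forces the agent to answer, and the resulting trace rules out no later task.

**Lemma 2.** *Fix a teacher and tasks $T_1,\ldots,T_{q+1}$ with a common initial trace. For each $t\le q$, suppose there are a computable map $e\mapsto c_t(e)$ and a certificate relation such that:*

*(a) $c_t(e)$ is feasible for $T_t$ for every $e$.*

*(b) If $e\in K$ and $u>t$, then $c_t(e)$ is feasible for $T_u$, every input valid for $T_u$ on it certifies $e$, and its trace does not depend on $u$.*

*Then for every responsive agent and every $\delta\in(0,1)$ there are $e_1,\ldots,e_q\in K$ such that, under task $T_{q+1}$, the agent errs on all of $c_1(e_1),\ldots,c_q(e_q)$ with probability at least $1-\delta$.*

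*Proof.* Run the agent under $T_{q+1}$. Let $W_t$ be the event that none of its first $t$ answers certifies the corresponding instance. By (b), these answers are then all mistakes. We choose the $e_t$ inductively so that $\Pr[W_t]\ge 1-t\delta/q$.

Suppose $e_1,\ldots,e_{t-1}$ are chosen. By (b), the contexts so far are also feasible for $T_t$, and on $W_{t-1}$ the agent receives the same feedback under $T_t$ as under $T_{q+1}$. Hence every state reached with positive probability on $W_{t-1}$ is also reached with positive probability under $T_t$. By (a) and (R), it answers with probability one on every $c_t(e)$.

There are countably many such states. Choose a finite set $\Sigma$ of them so that the probability that $W_{t-1}$ holds and the state lies outside $\Sigma$ is at most $\delta/(2q)$. Obtain $e_t$ from Lemma 1 with parameter $\delta/(2q)$. Then $\Pr[W_t]\ge\Pr[W_{t-1}]-\delta/q$. □

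On the positive side we have the elimination rule of TGLA [13], written here with its feasibility test made explicit.

**Algorithm 1** Edge Elimination

1. Let $H$ contain all edges that hold in the initial trace.
2. In each episode, test whether the context is feasible for $H$.
3. If it is, enumerate inputs and propose the first one valid for $H$.
4. Otherwise give up, and delete from $H$ the edges that fail in the trace.

**Proposition 1.** *For every library $\mathcal M$, exactly one of the following holds.*

1. *Every task has a decidable set of feasible contexts. Then every schema with $N$ nodes has a deterministic learning algorithm that makes at most $|\mathcal M|N^2$ mistakes.*
2. *Some task, on $r$ nodes, has an undecidable set of feasible contexts. Then for each $N\ge r$ there are a schema with $N$ nodes, a task and a teacher with the following property. For every learning algorithm and every $\delta\in(0,1)$, some sequence of contexts causes $2^{\lfloor N/r\rfloor}-1$ mistakes with probability at least $1-\delta$.*

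*Proof.* In the first case, a schema has finitely many tasks, so their decision procedures can all be built into Algorithm 1. The true task is always contained in $H$, so line 3 makes no mistakes. Each execution of line 4 deletes an edge, since otherwise the trace would show that the context is feasible for $H$.

In the second case, let $G$ be the task and $K$ its set of feasible contexts. Fix $e_0\in K$. Take $k=\lfloor N/r\rfloor$ disjoint copies of the schema of $G$, and pad with unused nodes. For $A\subseteq[k]=\{1,\ldots,k\}$, let $T_A$ impose $G$ on the copies in $A$. Whenever a context is feasible for $T_{[k]}$, the teacher shows the first input valid for $T_{[k]}$, whichever $T_A$ is the task. Its other choices are arbitrary. The initial context gives $e_0$ to every copy.

List the subsets of $[k]$ as $A_1,\ldots,A_{2^k}$ in order of non-decreasing size. Then $A_u\not\subseteq A_t$ whenever $u>t$. Let $c_t(e)$ give $e_0$ to the copies in $A_t$ and $e$ to the others. At step $t$, say that an input certifies $e$ if its restriction to some copy outside $A_t$ is valid for $G$ on $e$.

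Condition (a) of Lemma 2 holds because $e_0\in K$. Condition (b) holds by the choice of teacher and because $A_u$ contains a copy outside $A_t$. The lemma applies with $q=2^k-1$. □

## 4. The Full Lower Bound

We now show that $\mathcal M_0$ falls in the second case. We also strengthen the bound in two ways. The exponent becomes quadratic, because candidate tasks will differ in single edges instead of whole copies. The specially chosen teacher is replaced by any impartial teacher.

From here on, $K$ is the halting problem, coded as a set of positive integers. The Davis–Putnam–Robinson–Matiyasevich theorem [9] gives non-zero polynomials $P,Q$ in variables $y_0,\ldots,y_a$, with non-negative integer coefficients, such that

$$e\in K\iff P(e,y_1,\ldots,y_a)=Q(e,y_1,\ldots,y_a)\ \text{ for some positive integers } y_1,\ldots,y_a .$$

This form follows from the usual one by shifting the unknowns by one, moving negative terms across the equation, and adding 1 to both sides.

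### 4.1. Arithmetic with Aggregates

Ross et al. [12] connected aggregation constraints with non-linear arithmetic and proved many classes of them undecidable. The next lemma adapts their idea to task graphs, which have no built-in addition or comparison.

**Lemma 3.** *Suppose three input scalars hold $0$, $1$ and $2$. Consider a finite system of equations between non-zero polynomials with non-negative integer coefficients, with an input scalar for each unknown. There are auxiliary input nodes and edges over $\mathcal M_0$ such that an assignment to the unknowns extends to one satisfying these edges exactly when it is a solution in positive integers.*

*Proof.* After naming subterms by new unknowns, every equation has the form $u=1$, $u=v$, $u+v=w$ or $uv=w$. The first two forms are equality edges. Give each unknown $u$ a companion scalar $\bar u$. Use rows 1 and 2 below for each unknown, row 3 for each sum, and rows 4 and 5 for each product. Every use of a row has its own new list $L$.

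| Row | Edges | Consequence | List used in a solution |
|---|---|---|---|
| 1 | $\mathit{min}(L,1)$, $\mathit{member}(L,u)$ | $u\ge1$ | $[1,u]$ |
| 2 | $\mathit{count}(L,2)$, $\mathit{sum}(L,0)$, $\mathit{member}(L,u)$, $\mathit{min}(L,\bar u)$ | $\bar u=-u$ | $[u,-u]$ |
| 3 | $\mathit{count}(L,2)$, $\mathit{member}(L,w)$, $\mathit{member}(L,\bar v)$, $\mathit{sum}(L,u)$ | $u+v=w$ | $[w,-v]$ |
| 4 | $\mathit{count}(L,u)$, $\mathit{min}(L,v)$, $\mathit{sum}(L,w)$ | $w\ge uv$ | $u$ copies of $v$ |
| 5 | $\mathit{count}(L,u)$, $\mathit{min}(L,\bar v)$, $\mathit{sum}(L,\bar w)$ | $w\le uv$ | $u$ copies of $-v$ |

Row 1 is immediate. In row 2 the entries must be $u$ and $-u$, and $-u$ is the smaller. In row 3 we have $w>0>\bar v$, so these are the two entries. Rows 4 and 5 use the fact that the sum of a list is at least its length times its minimum. Conversely, the last column extends any positive solution. □

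### 4.2. Certificates and Shortcuts

Intuitively, our tasks can be completed in two ways. A *certificate* solves the Diophantine equation and satisfies all candidate tasks at once. A *shortcut* avoids the equation, but satisfies only those optional edges that the context permits.

Fix $n\ge2$ and let $h=\lceil\log_2 n\rceil$. For $j\in[n]$ and $l\in[h]$, let $b_l(j)$ be the $l$th bit of $j-1$. The schema $\Gamma_n$ has the following nodes.

- The given nodes are four scalars, lists $L_1,\ldots,L_n$, and lists $B_{l,\beta}$ for $l\in[h]$ and $\beta\in\{0,1\}$. The scalars will hold $0,1,2$ and $e$.
- The input nodes are copies of the four scalars, scalars $x_1,\ldots,x_n$, a list $Z$, scalars $s,s',p,w,y_0,\ldots,y_a$, and the auxiliary nodes for (B4) below.

Every candidate task contains these *base edges*:

- **(B1)** An equality edge from each given scalar to its copy.
- **(B2)** $\mathit{member}(B_{l,b_l(j)},x_j)$ for all $l$ and $j$.
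- **(B3)** $\mathit{min}(Z,s)$, $\mathit{count}(Z,p)$, $\mathit{sum}(Z,w)$, and $\mathit{member}(Z,x_j)$ for all $j$.
- **(B4)** The edges of Lemma 3 for $s+s'=3$ and the three equations
$$2f+sg=2g+sf,\qquad (f,g)\in\{(y_0,e),\ (P(y),Q(y)),\ (w,p)\}.$$
Here $e$ denotes the copy of the fourth given scalar.

Thus $s\in\{1,2\}$, and each of the three equations says that $(2-s)(f-g)=0$. The system in (B4) does not depend on $n$, so $\Gamma_n$ has $2n+2h+O(1)$ nodes.

For $A\subseteq[n]^2$, the task $T_A$ consists of the base edges together with $\mathit{member}(L_i,x_j)$ for all $(i,j)\in A$. We write $T^*$ for $T_{[n]^2}$. The *pattern* of an input is $\{(i,j):x_j\text{ occurs in }L_i\}$. An input is valid for $T_A$ exactly when it satisfies the base edges and its pattern contains $A$.

We next define the contexts. For $j\in[n]$ and $S\subseteq[n]$, let

$$\langle j,S\rangle=j2^n+\sum_{i\in S}2^{i-1}.$$

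These codes are distinct and at least 2. Let $F=(F_1,\ldots,F_n)$, where each $F_j$ is a possibly empty family of subsets of $[n]$. For a positive integer $e$, the context $c(F,e)$ has scalars $0,1,2,e$ and the following lists, in increasing order:

- $L_i$ contains 1 and all codes $\langle j,S\rangle$ with $S\in F_j$ and $i\in S$.
- $B_{l,\beta}$ contains 1 and all codes $\langle j,S\rangle$ with $S\in F_j$ and $b_l(j)=\beta$.

A set $A\subseteq[n]^2$ *fits* $F$ if each column $A^j=\{i:(i,j)\in A\}$ belongs to $F_j$. An input satisfying the base edges is a *certificate* if $s=1$ and a *shortcut* if $s=2$.

**Lemma 4.** *On the context $c(F,e)$:*

1. *A certificate exists if and only if $e\in K$. Every certificate has pattern $[n]^2$.*
2. *For every $e$, the patterns of shortcuts are exactly the sets that fit $F$.*

*Proof.* The bits $b_l(j)$ determine $j$. Hence (B2) says precisely that each $x_j$ is either 1 or a code $\langle j,S\rangle$ with $S\in F_j$.

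In a certificate, (B4) gives $y_0=e$ and $P(y)=Q(y)$, so $e\in K$. It also gives $w=p$. The list $Z$ then has minimum 1 and a sum equal to its length, so all its entries are 1. Every $x_j$ is therefore 1, which occurs in every $L_i$. Conversely, if $e\in K$, take a solution $y$ with $y_0=e$. Set $Z=[1]$, $s'=2$, and $s=p=w=x_1=\cdots=x_n=1$. Lemma 3 supplies the remaining values.

In a shortcut, $Z$ has minimum 2, so no $x_j$ is 1. Hence $x_j=\langle j,S_j\rangle$ for some $S_j\in F_j$, and column $j$ of the pattern is $S_j$. Conversely, suppose $A$ fits $F$. Set $x_j=\langle j,A^j\rangle$, $Z=[2,x_1,\ldots,x_n]$, $s=2$ and $s'=y_0=\cdots=y_a=1$. Let $p$ and $w$ be the length and sum of $Z$. The equations of (B4) hold, and Lemma 3 again supplies the remaining values. □

By part 1, being a certificate on $c(F,e)$ is a certificate relation in the sense of Section 3.

### 4.3. Forcing the Mistakes

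Write $c(A,e)$ for the context with $F_j=\{A^j\}$ for every $j$. All its shortcuts have pattern $A$. For the initial context $c_0$, fix $e_0\in K$ and take every $F_j$ empty. It has no shortcuts, so an impartial teacher gives the same initial trace for every $T_A$.

**Proposition 2.** *Let $\mathcal M\supseteq\mathcal M_0$, and fix any impartial teacher on $\Gamma_n$. For every agent responsive for this teacher and every $\delta\in(0,1)$, there is a sequence of $2^{n^2}-1$ contexts feasible for $T^*$ with the following property. Under task $T^*$ and initial context $c_0$, the agent errs in every episode with probability at least $1-\delta$.*

*Proof.* Let $q=2^{n^2}-1$. List the subsets of $[n]^2$ as $A_1,\ldots,A_{q+1}$ in order of non-decreasing size. We apply Lemma 2 with $T_t=T_{A_t}$ and $c_t(e)=c(A_t,e)$, so that $T_{q+1}=T^*$.

A shortcut with pattern $A_t$ gives condition (a). If $u>t$, then $A_u\not\subseteq A_t$, so no shortcut on $c_t(e)$ is valid for $T_{A_u}$. The valid inputs are therefore exactly the certificates. They exist when $e\in K$ and do not depend on $u$. Since the teacher is impartial, neither does the trace. This is condition (b). □

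On the runs used in this proof, every episode already contains a wrong input and ends with a trace. Asking the agent for additional predictions, as in Definition 13 of [13], changes neither the feedback nor the number of mistakes on those runs. Proposition 2 therefore holds in that protocol as well. In particular, no terminating implementation of line 14 of TGLA, which chooses the inputs, has a polynomial mistake bound on this domain.

**Remark 1.** *Give the agent an oracle $X$, and let $\mathcal M\supseteq\mathcal M_0$. If $X$ computes the halting problem, then $|\mathcal M|N^2$ mistakes suffice. For every other $X$, Proposition 2 still holds.*

In the first case, the oracle performs line 2 of Algorithm 1 by deciding whether the search in line 3 halts. In the second case, $K$ is undecidable relative to $X$, and the proofs of Lemmas 1 and 2 apply unchanged.

## 5. A Matching Algorithm

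A search is sure to terminate if it accepts an input valid for *any* remaining candidate. This suggests the following algorithm, which never reads a trace.

**Algorithm 2** Task Elimination

1. Start with a finite set $V$ of candidate tasks.
2. In each episode, enumerate inputs until one is valid for some $T\in V$, and propose it.
3. After a mistake, delete that $T$ from $V$.

**Proposition 3.** *If $\mathcal M\subseteq\mathcal M_1$, every schema with $N$ nodes has a deterministic learning algorithm that makes fewer than $2^{N^2/4}(8N)^{8N}$ mistakes.*

*Proof.* Suppose some task in $V$ has the same valid inputs as the true task on every context. That task is never deleted. Since contexts are feasible, line 2 always terminates, and there are at most $|V|-1$ mistakes.

It remains to choose $V$. A *member* edge joins a list to a scalar, so there are at most $N^2/4$ of them. Every other edge equates two *terms*, where a term is a node or one of seven functions applied to a list node. There are at most $8N$ terms, and a set of equations is equivalent to the partition of the terms that it generates. Two tasks with the same *member* edges and the same partition thus have the same valid inputs. Let $V$ contain one task for each combination that occurs. There are at most $(8N)^{8N}$ partitions, which gives the bound. □

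**Corollary 1.** *Let $\mathcal M_0\subseteq\mathcal M\subseteq\mathcal M_1$. The optimal mistake bound of a learning algorithm, in the worst case over schemas with $N$ nodes, is $2^{N^2/4\pm O(N\log N)}$. This holds for deterministic algorithms and for the expected mistakes of randomized algorithms.*

*Proof.* The upper bound is Proposition 3. For the lower bound, take the largest $\Gamma_n$ with at most $N$ nodes and pad it with unused nodes. Then $n=N/2-O(\log N)$, so $n^2=N^2/4-O(N\log N)$. Apply Proposition 2 with $\delta=1/2$. □

## 6. Further Examples

In Proposition 2 the episodes are chosen for a particular agent, and the true task is expensive to execute. We now show that each of these features can be removed separately. In this section the agent is judged only on its inputs, as in Definition 4.

### 6.1. Randomly Drawn Episodes

A single distribution defeats all agents at once. We do not claim that it can be sampled by an algorithm.

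**Proposition 4.** *Let $\mathcal M\supseteq\mathcal M_0$, and fix an impartial teacher on $\Gamma_n$. There is a distribution on contexts feasible for $T^*$ with the following property. Under task $T^*$, initial context $c_0$ and an infinite sequence of independently drawn episodes, every responsive agent almost surely makes at least*

$$\binom{n^2}{\lfloor n^2/2\rfloor}\ \ge\ \frac{2^{n^2}}{n^2+1}$$

*mistakes.*

*Proof.* Let $\mathcal A$ be the family of subsets of $[n]^2$ of size $\lfloor n^2/2\rfloor$. Let $A_1,A_2,\ldots$ list each member of $\mathcal A$ infinitely often. Let $\Lambda_1,\Lambda_2,\ldots$ list the countably many responsive agents.

Each episode draws a *level* $k\ge1$, with $\Pr[\text{level}\ge k]=1/k!$, and presents $c(A_k,e_k)$. We say that this episode has *type* $A_k$. The numbers $e_k\in K$ are chosen inductively.

Let $\theta_k$ be the first episode of level at least $k$. It is finite almost surely, and its level exceeds $k$ with probability $\varepsilon_k=1/(k+1)$. The run before $\theta_k$ depends only on $e_1,\ldots,e_{k-1}$. Let $U_{i,k}$ be the event that $\Lambda_i$ makes no mistake of type $A_k$ before $\theta_k$.

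On $U_{i,k}$, the run before $\theta_k$ is also a possible run under $T_{A_k}$. All its contexts have certificates, so they are feasible for $T_{A_k}$. In an episode of type $A\ne A_k$, we have $A_k\not\subseteq A$. Both tasks then accept exactly the certificates and give the same feedback. In an episode of type $A_k$, the agent proposed a certificate, which both tasks accept.

By (R), each state reached with positive probability just before $\theta_k$ on $U_{i,k}$ answers with probability one on every $c(A_k,e)$. Choose a finite set $\Sigma_k$ of these states such that, for every $i\le k$, the probability that $U_{i,k}$ holds and the state lies outside $\Sigma_k$ is at most $\varepsilon_k$. Obtain $e_k$ from Lemma 1 with $\Sigma_k$ and parameter $\varepsilon_k$.

Now fix $i$ and $A\in\mathcal A$, and take any $k\ge i$ with $A_k=A$. If $\Lambda_i$ never makes a mistake of type $A$, then $U_{i,k}$ holds together with one of the following:

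1. The state just before $\theta_k$ lies outside $\Sigma_k$.
2. Episode $\theta_k$ has level greater than $k$.
3. The state lies in $\Sigma_k$, the level is $k$, and the agent proposes a certificate.

Each case has probability at most $\varepsilon_k$. Since $k$ can be arbitrarily large, $\Lambda_i$ almost surely makes a mistake of type $A$. This holds for each of the $|\mathcal A|$ types. □

### 6.2. Tasks That Are Easy Once Known

Let every $F_j$ consist of all subsets of $[n]$ of size $\lfloor n/2\rfloor$. Let $\mathcal B$ be the set of tasks $T_A$ for which $A$ fits $F$. Then

$$|\mathcal B|=\binom{n}{\lfloor n/2\rfloor}^{n}\ge \frac{2^{n^2}}{(n+1)^n}.$$

Every context $c(F,e)$ is feasible for every task in $\mathcal B$. Moreover, the shortcut in Lemma 4 can be written down from $A$ and $e$ in time polynomial in $n$ and $\log e$. To see this, let the factor 2 or $s$ play the role of $u$ in the outer products of (B4). Since all $y_i$ equal 1, every auxiliary list then has bounded length.

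**Proposition 5.** *Let $\mathcal R\subseteq\mathcal B$ contain $R\ge2$ tasks, and suppose the agent knows that the task lies in $\mathcal R$. Let the teacher show the first certificate whenever one exists. Among deterministic agents that are responsive on the tasks in $\mathcal R$, the optimal mistake bound is exactly $R-1$. For every $\delta\in(0,1)$, a randomized agent responsive on these tasks can be forced to make at least $(1-\delta)(R-1)/2$ mistakes in expectation.*

*Proof.* Algorithm 2 with $V=\mathcal R$ gives the upper bound.

For the lower bound, use the initial context $c(F,e_0)$. Consider an experiment that presents $c(F,e_1),\ldots,c(F,e_{R-1})$, with all $e_t\in K$. It stops if the agent proposes a certificate. Otherwise it reports a mistake and shows the first certificate. Let $W_t$ be the event that none of the first $t$ answers is a certificate.

All sets that fit $F$ have the same size. Hence an answer other than a certificate is valid for at most one task in $\mathcal R$. On $W_t$, at least $R-t$ tasks therefore reject all of the first $t$ answers. Under each of these tasks, the real run agrees with the experiment through episode $t$.

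In particular, (R) applies to the states reached on $W_{t-1}$ for every $t\le R-1$. The induction in Lemma 2 now chooses $e_1,\ldots,e_{R-1}$ with $\Pr[W_{R-1}]\ge1-\delta$.

For a deterministic agent, $W_{R-1}$ holds, so some task rejects all $R-1$ answers. For a randomized agent, draw the task uniformly from $\mathcal R$. The expected number of mistakes is at least

$$(1-\delta)\sum_{t=1}^{R-1}\frac{R-t}{R}=(1-\delta)\frac{R-1}{2},$$

and some fixed task attains at least this average. □

## 7. Extensions

We first show that negative numbers can be avoided. We then describe three changes to the problem that restore a small mistake bound.

### 7.1. Positive Data

Prices and quantities are usually positive. Propositions 2, 4 and 5 remain true when all integers must be positive, provided the library contains *max* or *average* in addition to $\mathcal M_0$. Only Lemma 3 changes, and the constant 0 is dropped.

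To express $uv=w$, use a list with count $u$ and sum $w$. Require either that its minimum and maximum are both $v$, or that its average is $v$. To add two distinct numbers, make both of them members of a list with count 2 and take its sum. Finally, rewrite $u+v=w$ as $2u+(2v+1)=2w+1$. Every addition here has one even and one odd summand, so its summands are distinct.

### 7.2. Smaller Libraries

Each of the three aggregates in $\mathcal M_0$ is needed for the lower bound. A proof of the following appears in Appendix A.

**Proposition 6.** *Let $\mathcal M$ be $\mathcal M_0$ with one of sum, count and min removed. Then feasibility is decidable given the task and the context, and Algorithm 1 makes at most $4N^2$ mistakes.*

### 7.3. Bounds That Depend on Trace Size

If the mistake bound may depend on the data, an arbitrarily slow computable dependence is enough. This is why our lower bounds require enormous traces.

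**Proposition 7.** *Let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. For every library, some deterministic learning algorithm makes at most $|\mathcal M|N^2+g(\ell)$ mistakes, where $\ell$ is the bit length of the longest input shown by the teacher so far.*

*Proof.* Maintain $H$ as in Algorithm 1. Compute the largest $\ell'$ with $g(\ell')=g(\ell)$. Search the inputs of length at most $\ell'$ for one valid for $H$, and give up if there is none. After a mistake, the teacher's input either violates an edge of $H$ or is longer than $\ell'$. The first event deletes an edge, and the second increases $g(\ell)$. □

### 7.4. Teachers That Point Out Errors

A teacher who can say what went wrong removes the difficulty altogether.

**Proposition 8.** *Suppose that after an invalid input the teacher names one violated edge of the task. Then, for every library, some deterministic learning algorithm makes at most $|\mathcal M|N^2$ mistakes.*

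*Proof.* Propose the first input that satisfies all edges named so far. These edges belong to the true task and the context is feasible, so the search terminates. Each mistake names a new edge. □

## 8. Related Work

The task graph model, edge elimination and the NP-hardness of input selection are due to Walsh, Littman and Borgida [13], who work in Littlestone's mistake-bound framework [8]. The undecidability of constraints on aggregates is due to Ross et al. [12], and we do not claim it as new. Their results concern the satisfiability of known constraints. In our setting every episode is promised to be satisfiable, and the quantity bounded is the number of traces.

Hasrati and Ben-David [5] and Delle Rose, Kozachinskiy and Steifer [4] showed that classes of small Littlestone dimension can defeat computable online learners. Their classes of binary classifiers are necessarily infinite, since an optimal learner can be computed for any fixed finite class of computable classifiers. Our separation arises in a finite class because the agent must search an infinite set of possible answers.

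Joshi et al. [6] proved the $\log_2|\mathcal R|$ bound for learning from correct demonstrations, with no dependence on the number of possible answers. Pour, Mansouri and Ben-David [10] characterized optimal mistake bounds for finite answer sets under several forms of feedback. In those models the learner receives a demonstration, or more, in every round. The lower bound in Proposition 5 is unaffected by giving a demonstration in every round, because it only uses the run before the first success. The logarithmic bound therefore has no algorithmic counterpart for general infinite answer sets.

The closest separation in mechanism is that of Li et al. [7] for language generation. There, an unrestricted generator searches for an output common to all candidates, while generators with polynomially many queries make exponentially many mistakes. That result concerns a different game and holds relative to a random oracle. Ours needs no oracle and places no limit on running time. Charikar and Pabbaraju [3] showed that membership queries do not suffice for non-uniform generation even with two languages. Blanc et al. [2] derived tradeoffs between time and mistakes from NP-hardness.

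Finally, Bei, Chen and Zhang [1] studied solving hidden constraints when an oracle identifies a violated constraint by its index. They also obtained hardness results by exploiting an algorithm's ignorance of its instance. Proposition 8 is the standard constraint-generation argument for a more informative oracle of this kind.

## 9. Conclusions

This paper determined, up to lower-order terms in the exponent, how many traces an algorithm needs in the worst case to learn one-call task graphs over unbounded integer lists. With the basic relations of [13], the answer is $2^{N^2/4\pm O(N\log N)}$, although $O(N^2)$ traces suffice with a halting oracle. For a general library, algorithms attain a polynomial bound on these tasks exactly when each task has a decidable feasibility problem. A designer who wants a small mistake bound can restrict the aggregates, accept a very slow dependence on trace size, or ask the teacher to name a violated relation.

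## Appendix A. Proof of Proposition 6

Given a task and a context, we express feasibility as a first-order sentence over the integers with addition and order. The truth of such sentences is decidable [11].

Introduce a variable for each scalar node, fix the values of the given scalars, and impose the equalities between scalars. Merge list nodes that are connected by equality edges. If a merged class contains given lists, they must agree, or the context is infeasible. Each edge from such a class to a scalar then becomes an equation or a finite disjunction of equations.

Every other class represents one list that we may choose freely. Introduce variables for its two available aggregates, and equate them with the targets of the corresponding edges. Let $z_1,\ldots,z_k$ be the targets of its *member* edges together with one more variable. This extra variable is the minimum if *min* is available, and is new otherwise. Requiring it to be a member loses nothing, since lists are non-empty.

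Take a disjunction over the possible patterns of equality among the $z_i$. For a fixed pattern, the number $d\ge1$ of distinct values is a constant, and their sum $\sigma$ is a linear term. The list consists of one copy of each distinct value and possibly further entries. There are three cases.

1. **Count $p$ and sum $w$.** A list exists exactly when $p>d$, or when $p=d$ and $w=\sigma$. A single further entry can adjust the sum arbitrarily.
2. **Count $p$ and minimum $v$.** A list exists exactly when all $z_i\ge v$ and $p\ge d$. The further entries can be copies of $v$.
3. **Sum $w$ and minimum $v$.** A list exists exactly when all $z_i\ge v$ and at least one of $w=\sigma$, $w-\sigma\ge v$ and $v<0$ holds. Indeed, $w-\sigma$ must be a sum of zero or more integers, each at least $v$. For $v\ge0$, these sums are 0 and the integers at least $v$. For $v<0$, every integer is such a sum, using enough copies of $v$ and one final entry.

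Once the scalars are fixed, different classes can be filled independently. The existential closure of all these conditions is therefore true exactly when the context is feasible. The mistake bound follows from the proof of Proposition 1 with $|\mathcal M|=4$. □
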